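# Mixed Linear Regression with an Adversarial Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mixed linear regression, the samples are partitioned among $m$ unknown vectors in $\mathbb R^d$. We ask how many samples an efficient algorithm needs when the features are Gaussian but an adversary chooses the partition after seeing them. For fixed $m$ and a fixed lower bound on the component fractions, we recover *one* component exactly from $O(d)$ samples. We recover *all* components from $O(d)$ samples if $m\le3$, and from $\tilde O(d^{(m-1)/2})$ samples if $m\ge4$. The algorithm runs in polynomial time, needs no separation, and tolerates a small constant fraction of corrupted responses. The classical algebraic method for this setting uses order $d^m$ samples and no corruptions. We prove a matching low-degree lower bound, which applies already to finding a second component. The main tool is a convex projection that extracts a hidden direction from an adversarially chosen subset of a Gaussian sample.

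## 1 Introduction

A noiseless linear regression with Gaussian features is solved by any $d$ samples. In **mixed linear regression** (MLR), each response comes from one of $m$ unknown vectors, and the partition of the samples among these vectors is hidden. Most guarantees assume that the partition is independent of the features. This fails whenever the features influence which model responds, as in switching systems and self-selection.

Our starting point is the analysis of **iterative least trimmed squares** (ILTS) by Shen and Sanghavi [1]. Their model places no distribution on the partition, and their deterministic local theorem applies to any partition. Their global algorithm, however, needs the span of the components. They estimate it from the vectors $y_ix_i$, and this step does rely on independence. So we ask:

> How many samples does global recovery need if the partition is chosen after the features are seen?

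With unlimited computation, $O(d)$ samples still suffice. For efficient algorithms, we find that the first component stays this cheap, while the second can cost $d^{(m-1)/2}$.

**Main contributions and outline:**

- **Section 3** states the model. The features are Gaussian, and the components, partition and corruptions may depend on all of them.
- **Theorem 4** in **Section 4** shows that ILTS finds the location and scale of a group of components, in a number of rounds independent of all magnitudes.
- **Theorem 5** in **Section 5** extracts a direction from a degree-$q$ correlation on an arbitrary subset of $\tilde O(d+d^{q/2})$ samples. This includes odd $q$.
- Our main result, **Theorem 8** in **Section 5**, recovers one component from $O(d)$ samples and all components from $\tilde O(d+d^{(m-1)/2})$ samples.
- **Theorem 9** in **Section 6** shows that the exponent $(m-1)/2$ is optimal in the low-degree model. In that model, a statistical–computational gap first appears at four components.

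## 2 Related Work

**Mixed linear regression.** For independent partitions and fixed $m$, nearly linear sample complexity is known [3, 4]. Cao, Qi and Wang [2] recently obtained exact recovery without separation, in time polynomial in both $d$ and $m$. Work on self-selection with a hidden index studies a specific dependent partition, in which the largest noisy response is reported [5, 6, 7]; see also [8].

For arbitrary partitions, the algebraic method of Vidal, Soatto, Ma and Sastry [9] fits the polynomial $\prod_j(y-\langle x,\theta_j\rangle)$, which has order $d^m$ coefficients. We use this polynomial in the analysis but never estimate it. List-decodable regression [10, 11] allows arbitrary outliers, with a sample exponent polynomial in the inverse of the inlier fraction.

| | partition | corruptions | samples |
|---|---|---|---|
| [1] | independent | yes | $\tilde O(d)$, given the span |
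| [2] | independent | no | $\mathrm{poly}(d)$ |
| [6, 7] | largest response | no | $\tilde O(d)$ |
| [9] | arbitrary | no | order $d^m$ |
| Ours, one component | arbitrary | yes | $O(d)$ |
| Ours, all components | arbitrary | yes | $\tilde O(d+d^{(m-1)/2})$ |

*Table 1: Dependence on $d$, with all other parameters fixed. The earlier results depend on $m$ much more mildly than ours.*

**Multi-index models.** Damian et al. [12, 13] show that $d^{\max(1,k^\star/2)}$ samples are sufficient, and necessary for low-degree tests, where $k^\star$ is the order of the moments needed to reveal the hidden directions. Their samples are i.i.d., and the response depends on boundedly many linear forms. Neither holds here. They prove $k^\star\le2$ for continuous piecewise linear functions, whereas we show that the worst order for arbitrary partitions is $m-1$ when $m\ge3$.

Diakonikolas et al. [14, 15] allow agnostic labels. They use $d^{O(k)}$ samples for order-$k$ moments, and [15] sketches a reduction to $d^{\lceil k/2\rceil}$. We borrow their idea of repeatedly testing moments on cells. Our test on large residuals adapts the filtered PCA of Chen, Klivans and Meka [16]. Our hard instance matches moments by quadrature, as in [12, 17].

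**Robust estimation.** The contraction step in Theorem 4 follows Bhatia, Jain and Kar [18] and [1]. Iteration bounds independent of magnitudes are known for hard thresholding pursuit [19]. Our odd-order tensor certificate uses the Cauchy–Schwarz device of [20, 21], and certificates were linked to robust recovery in [22]. Rothvoss [23] combined projection of a Gaussian onto a convex set with isoperimetry and a union bound, for discrepancy minimization. We use that combination for estimation.

## 3 Problem Setup and Preliminaries

Let $d,m\ge2$, and let $X\in\mathbb R^{n\times d}$ have i.i.d. rows $x_i\sim\mathcal N(0,I_d)$. After seeing $X$, an adversary chooses distinct vectors $\theta_1^\star,\dots,\theta_m^\star$ and a partition $S_1^\star,\dots,S_m^\star,R^\star$ of $[n]$ with
$$|S_j^\star|\ge\alpha n,\qquad |R^\star|\le\gamma n .$$
It sets $y_i=\langle x_i,\theta_j^\star\rangle$ for $i\in S_j^\star$, and chooses $y_i$ arbitrarily for $i\in R^\star$. Our **objective** is to recover the $\theta_j^\star$ exactly from $X,y,m,\alpha$. Running time counts arithmetic operations on reals. The adversary does not see the algorithm's random choices.

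**Identifiability.** Almost surely, any $d$ rows of $X$ are linearly independent. A vector that is not a component therefore fits at most $m(d-1)+\gamma n$ samples exactly. Whenever this number is less than $\alpha n$,
$$\theta\text{ is a component}\iff\theta\text{ fits at least }\alpha n\text{ samples exactly}.\tag{1}$$
So for $\gamma\le\alpha/2$, exhaustive search succeeds with $O(md/\alpha)$ samples.

**Sample size.** Our algorithm has a degree parameter $k$ with $2\le k\le m$. Put
$$n_2(d)=d,\qquad n_k(d)=d^{k/2}\log^2d\quad(k\ge3).$$
In the upper bounds we assume $n\ge C_\star n_k(d)$, where $C_\star$ is chosen after all other constants. There, $o(1)$ denotes a quantity that tends to zero as $C_\star\to\infty$, uniformly in $d$ and in the adversary. We write $L=\log(en)$ and $\Lambda=\sqrt{21(d+L)}$. For $k\ge3$, the assumption gives $\Lambda^kL^2/n=o(1)$.

### 3.1 Preliminaries

**Definition 1 (feature regularity [1]).** Let $\psi^+(t)$ and $\psi^-(t)$ be the largest and smallest eigenvalues of $X_S^\top X_S$ over all sets $S$ of $t$ rows.

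Our algorithm refines a coarse version of the hidden partition.

**Definition 2 (grouping).** An *$s$-grouping* consists of a partition $A_1,\dots,A_s$ of $[n]$ and a partition $J_1,\dots,J_s$ of $[m]$ into nonempty sets. Each pair $(A_r,J_r)$ is a *group*. Sample $i$ is *well placed* if $i\in A_r\cap S_j^\star$ for some $r$ and some $j\in J_r$. The grouping is *$\epsilon$-accurate* if all but at most $\epsilon n$ samples are well placed.

The grouping $([n],[m])$ is $\gamma$-accurate. To refine it, we look for subsets of the samples that do not look Gaussian.

**Definition 3 (Hermite correlation).** Let $\mathcal W(x;a_1,\dots,a_q)$ be the coefficient of $t_1\cdots t_q$ in $\exp(\langle x,a\rangle-\|a\|^2/2)$, where $a=\sum_st_sa_s$. For $H\subseteq[n]$, define
$$\mathrm{corr}(H;a_1,\dots,a_q)=\frac1n\sum_{i\in H}\mathcal W(x_i;a_1,\dots,a_q).$$

For example, $\mathcal W(x;a,a)=\langle x,a\rangle^2-\|a\|^2$.

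## 4 ILTS on a Single Group

> **Algorithm 1: ILTS on a set $A$**
>
> 1. Set $\theta_0=0$.
> 2. For $t=0,\dots,T-1$: let $S_t$ be the $|A|-\lfloor\bar\epsilon n\rfloor$ samples of $A$ with the smallest absolute residuals at $\theta_t$, and let $\theta_{t+1}$ be the least squares fit on $S_t$.
> 3. Return $\hat\theta=\theta_T$ and a scale $\sigma$, equal to $8/\alpha$ times the $\lceil\alpha n/4\rceil$-th largest absolute residual of $\hat\theta$ on $A$.

When $\sigma>0$, we define the **normalized** responses and components
$$\tilde y_i=\frac{y_i-\langle x_i,\hat\theta\rangle}{\sigma},\qquad\vartheta_j=\frac{\theta_j^\star-\hat\theta}{\sigma}.$$
Proofs of all results are in the appendices.

**Theorem 4 (location and scale).** *There are $\bar\epsilon\in(0,\alpha/8]$ and $c_0\in(0,1]$, depending only on $m,\alpha$, and $T=O(n\log n)$, such that with probability $1-o(1)$ the following holds for every group $(A,J)$ of every $\bar\epsilon$-accurate grouping.*

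1. *If $J=\{j\}$, then $\hat\theta=\theta_j^\star$.*
2. *If $|J|\ge2$, then $\sigma>0$, and the set $\{\vartheta_j:j\in J\}$ lies in the unit ball and has diameter at least $c_0$.*

This normalization removes the need for separation. It remains to approximate one $\vartheta_j$, since thresholding the residuals of such an approximation splits the group in two.

## 5 Split-ILTS and Its Analysis

We first extract directions from a set $H$ with a large Hermite correlation. The adversary influences $H$, so we must handle all $2^n$ subsets.

Algorithm 2 uses a seminorm $N$ on order-$q$ tensors, given in Lemma 11. It is efficiently computable, bounds the correlation with every unit rank-one tensor, and is small on purely random data. The algorithm perturbs the data slightly so that $N$ becomes small, and then reads the directions from the perturbation.

> **Algorithm 2: Directions$(H,q,\lambda)$**
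>
> 1. Draw standard Gaussian matrices $Z^{(1)},\dots,Z^{(q)}\in\mathbb R^{n\times d}$, with average $\bar Z$. Set $G^{(s)}=X/\sqrt q+Z^{(s)}-\bar Z$.
> 2. For $G\in\mathbb R^{n\times d}$ with rows $g_i$, let $\mathcal T_H(G)=\frac1n\sum_{i\in H}g_i\otimes g_i^{(2)}\otimes\dots\otimes g_i^{(q)}$. With $\lambda'=\lambda q^{-q/2}/8$, define the convex set
> $$K_H=\{G:\ N(\mathcal T_H(G))\le\lambda',\ \max_i\|g_i\|\le\Lambda\}.$$
> 3. Find $\Delta$ with $\|\Delta\|_F\le4\sqrt n$ and $G^{(1)}-\Delta\in K_H$.
> 4. Return the top $\min(d,\lceil\nu^{-2}\rceil)$ right singular vectors of $\Delta$, where $\nu=c_k\lambda$.

**Theorem 5 (directions from any subset).** *There is $c_k>0$ such that the following holds for fixed $\lambda\in(0,1]$ and $1\le q\le k$. Let $H$ and vectors $a_1,\dots,a_q$ in the unit ball depend arbitrarily on $X$, but be chosen before the $Z^{(s)}$ are drawn. Except with probability $o(1)$,*
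$$|\mathrm{corr}(H;a_1,\dots,a_q)|\ge\lambda\quad\Longrightarrow\quad|\langle v,a_1\rangle|\ge\nu\ \text{ for some returned }v .$$
*The running time is polynomial in $n$.*

Next we show where large correlations occur. Consider a normalized group $(A,J)$ and a tuple of guesses $(\phi_j)_{j\in J}$, with errors $a_j=\vartheta_j-\phi_j$. Each $i\in A$ has an observable residual vector
$$\rho_i=(\tilde y_i-\langle x_i,\phi_j\rangle)_{j\in J}.$$
Tile $[-B,B)^J$ by cubes of side $\kappa$. A **cell** is the set of $i\in A$ whose $\rho_i$ lies in a given cube.

**Definition 6.** The tuple is

- *admissible* if $\sum_j\|a_j\|^2\le m$;
- *$\eta$-close* if $\|\vartheta_l-\phi_j\|\le\eta$ for some $l,j\in J$;
- *quiet* if $|\mathrm{corr}(H;a_{j_1},\dots,a_{j_q})|\le\lambda$ for all cells $H$, all $1\le q\le k$ and all $j_1,\dots,j_q\in J$.

**Lemma 7 (quiet tuples are close).** *For every $\eta\in(0,1]$ there are $B,\kappa,\lambda>0$ and $\epsilon\in(0,\bar\epsilon]$, depending only on $m,\alpha,\eta$, such that with probability $1-o(1)$ the following holds for every $\epsilon$-accurate grouping.*

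*(a) If every group has at least two components and is given an admissible quiet tuple, then at least one of these tuples is $\eta$-close.*

*(b) If a group has $2\le|J|\le k$, then each of its admissible quiet tuples is $\eta$-close.*

Part (a) uses only degree two. The adversary must assign the Gaussian tails to some group, and they inflate a second moment there. Once one component has been isolated, it may absorb all the tails. Part (b) then applies, because every other group has at most $m-1$ components.

> **Algorithm 3: Split-ILTS with degree $k$**
>
> Each stage has constants $\Gamma,\eta,B,\kappa,\lambda,\nu$, specified in Appendix C.3. A branch is dropped if one of its steps is undefined or fails.
>
> 1. Set $\mathcal F=\{[n]\}$.
> 2. For stages $s=1,\dots,m-1$, each $A\in\mathcal F$ at the start of the stage, and each $\ell=2,\dots,m$:
>    - Run Algorithm 1 on $A$ and normalize.
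>    - Grow a tree of $\ell$-tuples from the zero tuple, to depth $\lfloor m/\nu^2\rfloor+1$. At each node, call Directions$(H,q,\lambda m^{-k/2})$ for all cells $H$ and all $q\le k$. For each returned $v$, each $j$ and each sign, create a child by replacing $\phi_j$ with $\phi_j\pm\nu v$.
>    - For each entry $\phi$ of a tuple in the tree and each $t=0,\dots,m-1$, add $A'=\{i\in A:|\tilde y_i-\langle x_i,\phi\rangle|\le\eta\Gamma^{2t+1}\}$ and $A\setminus A'$ to $\mathcal F$.
> 3. Run Algorithm 1 on every set in $\mathcal F$. Return the vectors $\hat\theta$ that fit at least $\alpha n$ samples exactly.

**Theorem 8 (global recovery).** *For all $m\ge2$ and $\alpha\in(0,1/m]$ there is $\gamma>0$, and for all $\delta>0$ there is $C_\star$, such that for every $d\ge2$ and every adversary, each of the following holds with probability at least $1-\delta$.*

1. *If $k=2$ and $n\ge C_\star d$, Algorithm 3 returns a nonempty subset of $\{\theta_1^\star,\dots,\theta_m^\star\}$.*
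2. *If $k=\max(2,m-1)$ and $n\ge C_\star n_k(d)$, it returns exactly $\{\theta_1^\star,\dots,\theta_m^\star\}$.*

*The running time is $C(m,\alpha)\,n^{O(1)}$, with an absolute constant in the exponent.*

**Remarks.** The sample exponent does not depend on $\alpha$. No constant depends on the norms of the components or the distances between them. For $m\le3$, the sample size is optimal up to a factor independent of $d$.

## 6 A Matching Low-Degree Lower Bound

The hard instance needs only a weak adversary. Its samples are i.i.d. given the components, and the components are collinear and well separated.

**Theorem 9 (the second component is hard).** *Let $m\ge3$ and $k=m-1$. There are $\alpha_m>0$, distinct nonzero numbers $t_1,\dots,t_k$, and a randomized assignment rule with the following properties.*

*Draw $v$ uniformly from the unit sphere, and take the components $v/t_1,\dots,v/t_k,0$. Assign each sample by the rule, which uses only $\langle x_i,v\rangle$. For a fixed $\gamma\in[0,1/2]$, replace each response, with probability $\gamma/2$, by an independent draw from its marginal law. Let $\mathbb P$ be the law of $(X,y)$, and let $\mathbb Q$ be the product of the laws of $X$ and $y$.*

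1. *With probability $1-e^{-\Omega(n)}$, this is an instance of our model with parameters $\alpha_m,\gamma$.*
2. *If $f(X,y)$ is a polynomial of degree at most $D$ in $X$, with coefficients that are arbitrary square-integrable functions of $y$, then*
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\mathrm{Var}_{\mathbb Q}(f)\sum_{t=k}^{D}\Big(2n^{1/k}\sqrt{D/d}\Big)^t .$$

For $n\le d^{(m-1)/2-c}$ and $D\le d^{c/k}$, with $c>0$ fixed, the sum tends to zero as $d\to\infty$.

On the other hand, recovering any two components distinguishes $\mathbb P$ from $\mathbb Q$ once $\alpha_mn>d$. One of the two is nonzero and fits at least $\alpha_mn$ nonzero responses. Under $\mathbb Q$, almost surely no vector fits more than $d$ nonzero responses.

For $m\ge4$, the instance also satisfies $\mathbb E[y^2xx^\top\mid v]=\mathbb E[y^2]I_d$. The population matrix behind the subspace step of [1] thus carries no information about $v$.

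## 7 Discussion

Allowing the partition to depend on the features leaves the statistical cost of MLR linear in $d$. It does the same for the computational cost of one component, and of all components when $m\le3$. Beyond that, each additional component raises the sample exponent by one half.

The results have two main limitations. First, Theorem 9 is a bound for low-degree tests, so it is only evidence against general polynomial-time algorithms. Lattice methods beat such bounds in some noiseless problems [24] and may do so here when $\gamma=0$. We know of no such method for constant $\gamma>0$. Second, our constants, including $1/\gamma$, grow like a tower of exponentials in $m$. The result concerns the exponent of $d$, and the algorithm is not practical.

The hard instance has one large component and $m-1$ small ones. We do not know the exponent for exactly balanced partitions.

## Appendix A: Supporting Lemmas

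The two lemmas below are proved in Appendix E. Put $\zeta=(d/n)^{1/4}=o(1)$.

**Lemma 10.** *Property (F1) holds with probability at least $1-1/n$, and (F2) holds with probability $1-o(1)$.*

*(F1) For all $t\in[n]$, $\psi^+(t)\le21(d+t\log(en/t))$.*

*(F2) For every set $E\subseteq\mathbb R^d$ defined by a Boolean combination of at most $4m^2$ polynomial inequalities of degree at most $m$ in at most $m^2$ linear forms, the fraction of the $x_i$ in $E$ is within $\zeta$ of the Gaussian measure of $E$.*

*Property (F1) implies $\|X\|\le7\sqrt n$ and $\max_i\|x_i\|\le\Lambda$. It also implies the following for every $\|a\|\le1$. The $t$-th largest of the numbers $\langle x_i,a\rangle^2$ is at most*
$$21\big(d/t+\log(en/t)\big),\tag{2}$$
*and for every $I\subseteq[n]$ and integer $p\ge2$,*
$$\sum_{i\in I}|\langle x_i,a\rangle|^p\le C_p\big(d^{p/2}+\sqrt{|I|n}\big).\tag{3}$$

These statements are uniform over directions, so they apply to vectors that depend on the data. The proofs of Theorem 4 and Lemma 7 are deterministic given (F1) and (F2).

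**Lemma 11.** *For each $1\le q\le k$ there is a seminorm $N$ on $(\mathbb R^d)^{\otimes q}$, computable by a semidefinite program of size polynomial in $d^q$, such that*
$$|\langle\mathcal T,a_1\otimes\dots\otimes a_q\rangle|\le N(\mathcal T)\le\|\mathcal T\|_F\quad\text{whenever all }\|a_s\|\le1 .$$
*For independent standard Gaussian vectors $g_i^{(s)}$, it satisfies*
$$\mathbb E\,N\Big(\frac1n\sum_{i=1}^ng_i^{(1)}\otimes\dots\otimes g_i^{(q)}\Big)=o(1).$$

## Appendix B: Proof in Section 4

### B.1 Proof of Theorem 4

Assume $\zeta\le\alpha/8$. By (F2), for every unit vector $u$,
$$\#\{i:|\langle x_i,u\rangle|\le\alpha/8\}\le\alpha n/4.\tag{4}$$
Hence $\psi^-(t)\ge\mu n$ for $t\ge\alpha n/2$, where $\mu=\alpha^3/256$. This applies to every $S_t$, since $|S_t|\ge(\alpha-2\bar\epsilon)n$. By (F1), we can choose $\bar\epsilon$ so small that $\psi^+(\lfloor\bar\epsilon n\rfloor)\le(\mu/28)^2n$ for all large $C_\star$.

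**(I) One round.** Fix $l\in J$, and let $D_J$ be the diameter of $\{\theta_j^\star:j\in J\}$. Put $e_t=\theta_t-\theta_l^\star$ and $z=y-X\theta_l^\star$. Let $W$ be the set of well-placed samples in $A$. Then $\|z_W\|\le7\sqrt{mn}\,D_J$.

Since $|W|\ge|S_t|$, the choice of $S_t$ gives $\|(z-Xe_t)_{S_t}\|\le\|(z-Xe_t)_W\|$. Therefore
$$\|z_{S_t}\|\le7\sqrt{mn}\,D_J+14\sqrt n\,\|e_t\|.\tag{5}$$
We have $e_{t+1}=(X_{S_t}^\top X_{S_t})^{-1}X_{S_t}^\top z_{S_t}$. Splitting $S_t$ into its parts inside and outside $W$ gives
$$\|e_{t+1}\|\le\frac{49\sqrt m}{\mu}D_J+\frac{\|z_{S_t\setminus W}\|}{28\sqrt n}.$$
Let $C_1=50\sqrt m/\mu$ and $M_t=\max_{i\in S_t\setminus W}|z_i|$, with $\max\emptyset=0$. Then
$$\|e_{t+1}\|\le C_1D_J+\min\{\tfrac12\|e_t\|,\ M_t\}.\tag{6}$$

**(II) Number of rounds.** By (6), the iterates never leave the ball $\|e\|\le4C_1D_J$ once they enter it. Outside it, the error contracts by a factor $3/4$.

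Suppose $e_t,\dots,e_{t+h}$ all lie outside the ball. Then (6) gives $M_t\ge\frac34\|e_{t+1}\|>0$, and (5) gives
$$M_{t+h}\le15\sqrt n\,\|e_{t+h}\|\le20\sqrt n\,(3/4)^{h-1}M_t .$$
For some $h=O(\log n)$, this forces $M_{t+h}<M_t$. Since $M_t$ takes at most $n+1$ values, the ball is reached within $T=(n+2)h$ rounds. When $|J|=1$ its radius is zero, which proves the first claim.

**(III) Scale.** Let $|J|\ge2$ and $r=\max_{j\in J}\|\hat\theta-\theta_j^\star\|$. Then $0<r\le(4C_1+1)D_J$.

The maximizing component has at least $7\alpha n/8$ samples in $W$. By (4), at least $5\alpha n/8$ of them have absolute residual above $\alpha r/8$. Thus $\sigma\ge r$.

Conversely, at least $\alpha n/8$ samples of $W$ have absolute residual at least $\alpha\sigma/8$, while the squared residuals on $W$ sum to at most $49mnr^2$. Thus $\sigma\le C(m,\alpha)\,r\le D_J/c_0$ for a suitable $c_0$. ∎

## Appendix C: Proofs in Section 5

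### C.1 Proof of Theorem 5

In this proof, $C$ depends only on $k$.

**(I) Independent copies.** Corresponding entries of $G^{(s)}$ and $G^{(s')}$ have covariance $1/q+\mathbf 1\{s=s'\}-1/q$. So the $G^{(s)}$ are independent standard Gaussian matrices. Except with probability $(q+1)/n$, they and $X$ all satisfy (F1).

**(II) Every $K_H$ is near $G^{(1)}$.** Condition on $G^{(2)},\dots,G^{(q)}$, which fixes all the sets $K_H$. Let $G$ be a standard Gaussian matrix. Averaging over the rows outside $H$ and applying Jensen's inequality gives, for every $H$,
$$\mathbb E_GN(\mathcal T_H(G))\le\mathbb E_GN(\mathcal T_{[n]}(G)).$$
By Lemma 11 and Markov's inequality, the right side is at most $\lambda'/4$ with probability $1-o(1)$. On this event, every $K_H$ has Gaussian measure at least $1-1/4-1/n\ge1/2$.

The Gaussian isoperimetric inequality says that a standard Gaussian vector is farther than $t$ from a set of measure at least $1/2$ with probability at most $e^{-t^2/2}$. Take $t=2\sqrt n$ and a union bound. Except with probability $2^ne^{-2n}$,
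$$\mathrm{dist}(G^{(1)},K_H)\le2\sqrt n\qquad\text{for all }H\subseteq[n].$$

The set $K_H$ contains the ball of radius $\lambda'\Lambda^{1-q}$ about $0$ and lies in the ball of radius $\Lambda\sqrt n$. Multiplying its point nearest to $G^{(1)}$ by $1-1/\Lambda$ moves that point by at most $\sqrt n$. By convexity, the feasible set in step 3 then contains a ball of radius $\lambda'\Lambda^{-q}$. The ellipsoid method, with the program of Lemma 11 as an approximate separation oracle, finds a feasible $\Delta$ in polynomial time. Here we use $d^q\le n^2$.

**(III) The correlation survives.** With $w=\sum_st_sa_s/\sqrt q$, a Gaussian integral over the $Z^{(s)}$ gives
$$\mathbb E_Z\exp\Big(\sum_st_s\langle g_i^{(s)},a_s\rangle-\tfrac12\sum_st_s^2\|a_s\|^2\Big)=\exp\big(\langle x_i,w\rangle-\tfrac12\|w\|^2\big).$$
Comparing coefficients of $t_1\cdots t_q$ yields
$$\mathbb E_Z\prod_s\langle g_i^{(s)},a_s\rangle=q^{-q/2}\,\mathcal W(x_i;a_1,\dots,a_q).$$

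Let $Y=\langle\mathcal T_H(G^{(1)}),a_1\otimes\dots\otimes a_q\rangle$. Condition on $X,H,a_1,\dots,a_q$, and suppose that $X$ satisfies (F1) and $|\mathrm{corr}|\ge\lambda$. Then $|\mathbb E_ZY|\ge8\lambda'$. The summands of $Y$ are independent, so (3) gives
$$\mathrm{Var}_Z(Y)\le\frac C{n^2}\sum_i\Big(1+\sum_s|\langle x_i,a_s\rangle|^{2q}\Big)\le\frac{C(n+d^q)}{n^2}=o(1).$$
Hence $|Y|\ge4\lambda'$ except with probability $o(1)$.

**(IV) The perturbation reveals $a_1$.** Put $\pi_i=\prod_{s\ge2}|\langle g_i^{(s)},a_s\rangle|$. Since $\mathcal T_H$ is linear and $N(\mathcal T_H(G^{(1)}-\Delta))\le\lambda'$,
$$\frac1n\sum_i|(\Delta a_1)_i|\,\pi_i\ge3\lambda'.$$

If $q\le2$, then $\|\pi\|_2\le7\sqrt n$. If $q\ge3$, use $\pi_i\le\sum_{s\ge2}|\langle g_i^{(s)},a_s\rangle|^{q-1}$ and apply (2) to each $G^{(s)}$. The two terms in (2) give $\pi\le\pi'+\pi''$ entrywise, where
$$\|\pi'\|_2^2\le C\sum_{t\le n}\log^{q-1}(en/t)\le Cn,\qquad\|\pi''\|_1\le C\sum_{t\le n}(d/t)^{(q-1)/2}\le C\Lambda^{q-1}L .$$
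The rows of $\Delta$ have norm at most $2\Lambda$, so $\pi''$ contributes at most $C\Lambda^qL/n=o(1)$.

In both cases, Cauchy–Schwarz gives $\|\Delta a_1\|\ge\lambda'\sqrt n/C$. For small enough $c_k$, this is at least $2\nu\|\Delta\|_F$. Every singular value whose vector is not returned is at most $\nu\|\Delta\|_F$. Therefore
$$4\nu^2\|\Delta\|_F^2\le\|\Delta a_1\|^2\le\|\Delta\|_F^2\Big(\max_{v\text{ returned}}\langle v,a_1\rangle^2+\nu^2\Big).$$
Since $\Delta\ne0$, the claim follows. ∎

### C.2 Proof of Lemma 7

In either part, suppose that none of the tuples under consideration is $\eta$-close. Let $\mathcal V$ be the set of vectors $\vartheta_l-\phi_j$ from these tuples, with $l,j$ in the same group. There are at most $m^2$ of them. By Theorem 4 and admissibility, their norms lie in $(\eta,2+\sqrt m]$.

Write $\xi_i=(\langle x_i,a_j\rangle)_{j\in J}$. For a well-placed sample $i\in S_l^\star$,
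$$\rho_{ij}=\langle x_i,\vartheta_l-\phi_j\rangle\ \text{ for all }j\in J,\qquad\text{so}\qquad\rho_{il}=\xi_{il}.\tag{7}$$

**(I) Choice of a direction and constants.** There is a unit vector $u$ with
$$|\langle u,v\rangle|\ge\eta_0:=\eta(2m^2)^{-3/2}\qquad\text{for all }v\in\mathcal V.$$
To see this, take a standard Gaussian $g$ in the span of $\mathcal V$. The probability that some $|\langle g,v\rangle|\le\|v\|/(2m^2)$ is at most $0.4$, and $\Pr(\|g\|^2>2m^2)\le0.5$. Normalize a $g$ that avoids both events.

Let $K=2\sqrt m+1$ and $p_0=\frac14\Pr(|\mathcal N(0,1)|\ge m^2K/\eta_0)$. Choose an integer $B$, depending only on $m,\alpha,\eta$, such that
$$\Pr\big(|\langle x,v\rangle|\ge B\text{ for some }v\in\mathcal V\big)\le\min(p_0,\alpha/8).$$
We choose $\kappa\le1$ next, with $1/\kappa$ an integer, and $\lambda,\epsilon$ after that. There are at most $n_c=m(2B/\kappa)^m$ cells in total.

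**(II) Proof of (a).** On each line parallel to $u$, the set where some $v\in\mathcal V$ has $|\langle x,v\rangle|<K$ has length at most $2m^2K/\eta_0$. Among sets of a given length, a centered interval has the largest Gaussian measure. Hence
$$\Pr\big(K\le|\langle x,v\rangle|<B\text{ for all }v\in\mathcal V\big)\ge3p_0 .$$
Take $\zeta\le p_0$ and $\epsilon\le p_0/(2n_c)$. By (F2), at least $p_0n$ well-placed samples satisfy this event. Every group has a tuple, so by (7) each of these samples lies in a cell. Some cell $H$ thus contains at least $p_0n/n_c$ of them.

On the cube defining $H$, every coordinate has absolute value at least $K-1=2\sqrt m$. By (7), every well-placed $i\in H$ has $\|\xi_i\|^2\ge4m$. At least half of $H$ is well placed, so
$$n\sum_j\mathrm{corr}(H;a_j,a_j)=\sum_{i\in H}\Big(\|\xi_i\|^2-\sum_j\|a_j\|^2\Big)\ge m|H|\ge\frac{mp_0n}{n_c}.$$
This contradicts quietness when $\lambda<p_0/n_c$.

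**(III) Proof of (b).** Let $\ell=|J|$, and define
$$P_\rho(\xi)=\prod_{j\in J}(\rho_j-\xi_j),\qquad F(\rho)=\mathbb E_{x\sim\mathcal N(0,I_d)}\,P_\rho\big((\langle x,a_j\rangle)_j\big).$$
Then $F(\rho)$ equals $\prod_j\rho_j$ plus terms of lower degree. We show that $F$ is often large on the data, and then that quietness forces it to be small.

Fix $l\in J$ and put $f(x)=F((\langle x,\vartheta_l-\phi_j\rangle)_j)$. On a line parallel to $u$, this is a polynomial of degree $\ell$ with leading coefficient at least $\eta_0^\ell$ in absolute value. So
$$|f|\ge\beta:=(\eta_0\alpha/(8m))^m,$$
except within distance $\alpha/(8m)$ of the real part of a root. The exceptional set has Gaussian measure at most $\alpha/8$.

By (F2), (7) and the choice of $B$, at least $\alpha n/2$ samples of $A\cap S_l^\star$ lie in a cell and have $|F(\rho_i)|\ge\beta$. For each cell $H$ containing such a sample, let $\rho_H$ be the residual vector of one of them. Summing over these cells,
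$$\sum_H|H|\,|F(\rho_H)|\ge\alpha\beta n/2.\tag{8}$$

Below, $C$ depends only on $m$ and $B$. The identity $e^{\langle x,a\rangle}=e^{\langle x,a\rangle-\|a\|^2/2}\,e^{\|a\|^2/2}$ writes each product of the $\langle x,a_j\rangle$ as its mean plus a combination of the polynomials $\mathcal W(x;a_{j_1},\dots,a_{j_q})$ with $q\ge1$. The coefficients are bounded in terms of $m$, by admissibility. Since $\ell\le k$, quietness gives
$$|H|\,|F(\rho_H)|\le\sum_{i\in H}|P_{\rho_H}(\xi_i)|+C\lambda n .$$
We always have $|P_{\rho_H}(\xi_i)|\le(B+\|\xi_i\|_1)^\ell$. If $i\in H$ is well placed, then by (7) one factor has absolute value at most $\kappa$, so the bound improves by a factor $\kappa$.

Sum over the cells. Apply (3) once to $[n]$ and once to the at most $\epsilon n$ samples that are not well placed. Together with (8), this gives
$$\alpha\beta/2\le C\big(\kappa+\sqrt\epsilon+d^{\ell/2}/n+n_c\lambda\big).$$
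Since $d^{\ell/2}/n=o(1)$, this is false once $\kappa$, and then $\lambda$ and $\epsilon$, are small enough. ∎

### C.3 Proof of Theorem 8

**(I) Constants.** Set $\epsilon_m=\bar\epsilon$. For $s=m-1,\dots,1$ in turn, stage $s$ uses
$$\Gamma=4m/\epsilon_{s+1},\qquad\eta=c_0\Gamma^{-2m}/3,$$
the values $B,\kappa,\lambda,\epsilon$ that Lemma 7 gives for this $\eta$, and $\nu=c_k\lambda m^{-k/2}$. Set $\epsilon_s=\min(\epsilon,\epsilon_{s+1}/2)$. Finally, set $\gamma=\epsilon_1$.

The sizes of all trees and of $\mathcal F$ are bounded in terms of $m$ and $\alpha$. This gives the running time.

Suppose that, at the start of stage $s$, the family $\mathcal F$ contains the sample sets of an $\epsilon_s$-accurate $s$-grouping. This is true for $s=1$.

**(II) Each tree contains a quiet tuple.** Take a group $(A,J)$ with $|J|\ge2$, and its tree with $\ell=|J|$. The root is admissible by Theorem 4.

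If an admissible node is not quiet, choose a cell and indices that witness this. They are determined before the calls at that node are made. Apply Theorem 5 to the vectors $a_j/\sqrt m$. Except with probability $o(1)$, some returned $v$ has $|\langle v,a_j\rangle|\ge\nu$ for some $j$. One child then lowers $\sum_j\|a_j\|^2$ by at least $\nu^2$.

This can happen at most $m/\nu^2$ times along a path. So the tree contains an admissible quiet tuple. Over all stages we use Theorem 5 a bounded number of times, and the total failure probability is $o(1)$.

**(III) A close tuple splits its group.** Suppose an entry $\phi$ in the tree of $(A,J)$ is within $\eta$ of some $\vartheta_l$ with $l\in J$. Among the $m$ intervals
$$(\eta\Gamma^{2t},\,\eta\Gamma^{2t+2}],\qquad t=0,\dots,m-1,$$
one contains none of the distances $\|\vartheta_j-\phi\|$ for $j\in J$. Fix this $t$, and let $J'=\{j\in J:\|\vartheta_j-\phi\|\le\eta\Gamma^{2t}\}$. Then $l\in J'$. Also $J'\ne J$, because the $\vartheta_j$ have diameter at least $c_0$ and $\eta\Gamma^{2t}\le c_0/3$.

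Replace $(A,J)$ by $(A',J')$ and $(A\setminus A',J\setminus J')$, with $A'$ as in Algorithm 3. A well-placed sample of $S_j^\star$ lands on the wrong side only if $|\langle x_i,\vartheta_j-\phi\rangle|$ is

- greater than $\Gamma\|\vartheta_j-\phi\|$, when $j\in J'$, or
- less than $\|\vartheta_j-\phi\|/\Gamma$, when $j\in J\setminus J'$.

Each event has Gaussian probability at most $1/\Gamma$. By (F2), the new $(s+1)$-grouping has error fraction at most $\epsilon_s+m(1/\Gamma+\zeta)\le\epsilon_{s+1}$.

**(IV) Conclusion.** As long as no group has a single component, Lemma 7(a) supplies a close tuple and the grouping is refined. Hence, already for $k=2$, the family $\mathcal F$ eventually contains a single-component group of an $\bar\epsilon$-accurate grouping. Theorem 4 recovers that component exactly. By (1), it is returned and no false vector is. This proves the first claim.

Now let $k=\max(2,m-1)$. If $s<m$ and some group has a single component, then another group has $2\le|J|\le m-1\le k$. Lemma 7(b) supplies a close tuple for it. The refinement therefore continues until $s=m$, and Theorem 4 recovers every component. ∎

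## Appendix D: Proof in Section 6

### D.1 Proof of Theorem 9

**(I) The rule.** For any $k$ distinct nodes, a Vandermonde system determines unique weights that match the moments of $\mathcal N(0,1)$ of orders $0,\dots,k-1$. The weights are continuous in the nodes, and they are positive at the Gauss–Hermite nodes.

Shift those nodes slightly to obtain nonzero $t_1,\dots,t_k$. For a short enough interval $I=[1,1+\omega]$, the intervals $t_jI$ are disjoint, and the weights $w_j(s)$ of the nodes $st_1,\dots,st_k$ are at least some $w_0>0$ for all $s\in I$.

Let $\varphi$ be the standard normal density, and let $g=\langle x,v\rangle$. If $g\in t_jI$, assign the sample to the component $v/t_j$ with probability
$$\frac{b\,w_j(g/t_j)}{|t_j|\,\varphi(g)},$$
where $b>0$ is small enough that this is always at most $1/2$. In all other cases, assign the sample to the component $0$.

Each component is chosen with probability at least $2\alpha_m:=\min(b\omega w_0,1/2)$. The first claim follows from Chernoff bounds.

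**(II) Matching moments.** Before corruption, the substitution $g=st_j$ gives, for every bounded measurable $\Psi$,
$$\mathbb E[\Psi(g,y);\,y\ne0]=b\int_I\sum_jw_j(s)\Psi(st_j,s)\,ds .$$
So given $y=s\in I$, the variable $g$ equals $st_j$ with probability $w_j(s)$.

Let $h_q$ be the orthonormal Hermite polynomials, and put $\chi_q(y)=\mathbb E[h_q(g)\mid y]$. For $1\le q<k$, the choice of weights gives $\chi_q=0$ on $I$. Then $\chi_q(0)=0$ as well, because $\mathbb Eh_q(g)=0$. The corruption only multiplies $\chi_q$ by $1-\gamma/2$ for $q\ge1$. By Jensen's inequality, $\mathbb E\chi_q^2\le1$ for all $q$.

**(III) The low-degree bound.** This is the standard calculation, as in [12]. Given $v$ and $y$, the rows are independent, and their parts orthogonal to $v$ are standard Gaussian. Hence $\mathbb E_{\mathbb P}[f\mid v]=\mathbb E_{\mathbb Q}[f\mathcal L_v]$, where
$$\mathcal L_v=\sum_{q_1+\dots+q_n\le D}\ \prod_i\chi_{q_i}(y_i)\,h_{q_i}(\langle x_i,v\rangle).$$
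By Hermite orthogonality, $\mathbb E_{\mathbb Q}\mathcal L_v=1$ and
$$\mathbb E_{\mathbb Q}[\mathcal L_v\mathcal L_{v'}]=\sum_{q_1+\dots+q_n\le D}\langle v,v'\rangle^{\sum_iq_i}\prod_i\mathbb E\chi_{q_i}^2 .$$
A term vanishes unless every nonzero $q_i$ is at least $k$. The number of remaining terms of total degree $t\ge1$ is at most
$$\sum_{1\le r\le t/k}\binom nr\binom{t-1}{r-1}\le2^tn^{t/k}.$$
For independent uniform $v,v'$, we have $0\le\mathbb E\langle v,v'\rangle^t\le(t/d)^{t/2}$. Therefore
$$\mathrm{Var}_{\mathbb Q}(\mathbb E_v\mathcal L_v)\le\sum_{t=k}^D\big(2n^{1/k}\sqrt{D/d}\big)^t .$$
Since $\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\mathrm{Cov}_{\mathbb Q}(f,\mathbb E_v\mathcal L_v)$, Cauchy–Schwarz completes the proof. ∎

## Appendix E: Proofs of the Supporting Lemmas

### E.1 Proof of Lemma 10

A standard Gaussian $t\times d$ matrix has norm above $\sqrt t+\sqrt d+u$ with probability at most $e^{-u^2/2}$ [26]. Take $u^2=6t\log(en/t)$. A union bound over the at most $(en/t)^t$ sets of size $t$ gives failure probability at most $(en/t)^{-2t}\le n^{-2}$. Summing over $t$ proves (F1).

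For (F2), we use the following bound of [25]. A class defined by a Boolean formula in $s$ polynomial inequalities, of degree at most $r$ in $p$ real parameters, has VC dimension at most $2p\log_2(8ers)$. Our sets have $O_m(d)$ parameters and boundedly many formulas. By the VC inequality [26], the expected uniform deviation is $O_m(\sqrt{d/n})$. Markov's inequality gives (F2).

The two norm bounds are (F1) at $t=n$ and $t=1$. The $t$-th largest $\langle x_i,a\rangle^2$ is at most $\psi^+(t)/t$, which gives (2). For $p=2$, (3) follows directly from (F1). For $p\ge3$, raise (2) to the power $p/2$ and sum over $t\le|I|$. The series $\sum_tt^{-p/2}$ converges, and Cauchy–Schwarz gives
$$\sum_{t\le|I|}\log^{p/2}(en/t)\le\Big(|I|\sum_{t\le n}\log^p(en/t)\Big)^{1/2}\le C_p\sqrt{|I|n}.\qquad∎$$

### E.2 Proof of Lemma 11

For $q=1$, take the Euclidean norm. For $q=2$, take the operator norm. In both cases the expectation is $O(\sqrt{d/n})$. For $q=2$, this holds because $G^{(1)\top}G^{(2)}$ has the law of a standard Gaussian $d\times d$ matrix times $(G^{(2)\top}G^{(2)})^{1/2}$.

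Now let $q\ge3$, so that $\Lambda^qL^2/n=o(1)$. We use two inequalities from [27], for matrices with dimensions at most $n^2$. For independent centered $Y_i$,
$$\mathbb E\Big\|\sum_iY_i\Big\|^2\le CL\max\Big\{\Big\|\sum_i\mathbb EY_iY_i^\top\Big\|,\Big\|\sum_i\mathbb EY_i^\top Y_i\Big\|\Big\}+CL^2\,\mathbb E\max_i\|Y_i\|^2.\tag{9}$$
For fixed $Y_r$ and independent uniform signs $\varepsilon_r$,
$$\mathbb E\Big\|\sum_r\varepsilon_rY_r\Big\|^2\le CL\sum_r\|Y_r\|^2.\tag{10}$$
By Gaussian concentration, $\max_{i,s}\|g_i^{(s)}\|/\Lambda$ has bounded moments of every fixed order.

Let $p=\lfloor q/2\rfloor$. Merge the last $2p$ factors of sample $i$ into two independent isotropic vectors $u_i,w_i\in\mathbb R^{d^p}$, each a tensor product of $p$ factors. Put $U_i=u_iw_i^\top$. Then $\mathbb EU_iU_i^\top=\mathbb EU_i^\top U_i=d^pI$.

**(I) Even $q$.** Let $N$ be the operator norm of the $d^p\times d^p$ flattening. By (9),
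$$\mathbb EN^2\le\frac{C(Lnd^p+L^2\Lambda^{2q})}{n^2}=o(1).$$

**(II) Odd $q$: the seminorm.** View $\mathcal T$ as $d$ slices $\mathcal T_r\in\mathbb R^{d^p\times d^p}$. For a matrix $\Sigma$ indexed by pairs, define its rearrangement by $\Sigma^R_{(b,b'),(c,c')}=\Sigma_{(b,c),(b',c')}$. Then
$$\mathrm{vec}(U)^\top\Sigma\,\mathrm{vec}(U')=\langle\Sigma^R,U\otimes U'\rangle .$$
With $\|\cdot\|_*$ denoting the nuclear norm, define
$$N(\mathcal T)^2=\max\Big\{\sum_r\mathrm{vec}(\mathcal T_r)^\top\Sigma\,\mathrm{vec}(\mathcal T_r):\ \Sigma\succeq0,\ \mathrm{tr}\,\Sigma=1,\ \|\Sigma^R\|_*\le1\Big\}.$$
This is a semidefinite program. The function $N$ is a maximum of seminorms, and $N(\mathcal T)\le\|\mathcal T\|_F$.

For unit vectors $u,w$, the matrix $\Sigma=(u\otimes w)(u\otimes w)^\top$ is feasible, since $\Sigma^R=(u\otimes u)(w\otimes w)^\top$. Hence $N(\mathcal T)^2\ge\sum_r(u^\top\mathcal T_rw)^2$, and Cauchy–Schwarz gives the rank-one bound.

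**(III) Odd $q$: the expectation.** Write $g_i=g_i^{(1)}$, so that $\mathcal T_r=\frac1n\sum_ig_{ir}U_i$. Expand the quadratic form over pairs of samples. Use the trace constraint on the diagonal terms and the nuclear norm constraint on the rest:
$$n^2N(\mathcal T)^2\le\Big\|\sum_iV_i\Big\|+\Big\|\sum_r\sum_{i\ne i'}g_{ir}g_{i'r}\,U_i\otimes U_{i'}\Big\|,\qquad V_i=\|g_i\|^2\,\mathrm{vec}(U_i)\mathrm{vec}(U_i)^\top.$$

For the first term, $\mathbb EV_i=dI$, $\mathbb EV_i^2\preceq Cd^{q+1}I$ and $\mathbb E\max_i\|V_i\|^2\le C\Lambda^{4q}$. Applying (9) to $V_i-dI$ gives
$$\mathbb E\Big\|\sum_iV_i\Big\|\le C(nd+L\Lambda^{2q}).$$

For the second term, let $I$ be a uniformly random subset of $[n]$, and put $M_r^I=\sum_{i\in I}g_{ir}U_i$. The matrix in that term equals $4\,\mathbb E_I\sum_rM_r^I\otimes M_r^{I^c}$. For fixed $I$, (9) gives
$$\mathbb E\|M_r^I\|^2\le C(Lnd^p+L^3\Lambda^{4p})\le CLn\Lambda^{2p}.$$
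The families $M^I$ and $M^{I^c}$ are independent. Their joint law is unchanged when any of the $M_r^I$ are negated. So (10) gives
$$\mathbb E\Big\|\sum_rM_r^I\otimes M_r^{I^c}\Big\|\le C\sqrt{Ld}\cdot Ln\Lambda^{2p}\le CnL^{3/2}\Lambda^q .$$
Altogether,
$$\mathbb EN(\mathcal T)^2\le C\Big(\frac dn+\frac{L\Lambda^{2q}}{n^2}+\frac{L^{3/2}\Lambda^q}{n}\Big)=o(1).\qquad∎$$
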